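# A Sharp Lot-Size Formula for Remanufacturing with Random Part Yields, and the Value of Discarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the three-echelon remanufacturing model of Quezada, Gicquel and Kedad-Sidhoum when part yields are independent and uniform on [0.4, 0.6], as in their experiments. We consider constant demand, returns that cover it exactly on average, no lost sales and free initial stocks. For many parts, a large disassembly setup cost $f$, and stated conditions on the horizon and the other costs, we determine the optimal cost with its exact leading constant. With $I$ parts of equal holding cost $1/I$, it is asymptotic to $c\sqrt f\,(I/\ln f)^{1/4}$ per period. The constant $c$ is given by the first zero of the Airy function if discarding is forbidden, and by the first zero of its derivative if discarding is cheap. Discarding thus saves 46% of the optimal cost, although all parts have the same mean yield. On the same instances, the bound given by all $(\ell,k,U)$ inequalities is only $O(\sqrt f)$ per period.

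**Keywords:** Lot-sizing · Remanufacturing · Random yields · Probabilistic analysis · Valid inequalities

## 1 Introduction

A remanufacturer cannot order parts one by one. Each disassembly run delivers all of them together, in proportions that depend on the run, and a product can be rebuilt only when every part is available. Part stocks therefore drift apart. The planner can respond by holding more stock, by making smaller and more frequent runs at well-chosen dates, or by throwing surplus parts away.

The model of Quezada et al. [13] contains all these decisions. Its yields depend on both the part and the period, and it allows discarding as a remedy for unbalanced yields. The $(\ell,k,U)$ inequalities proposed for it treat one part at a time and credit that part with its best yield over an interval. The test instances draw the yields uniformly from [0.4, 0.6], with returns-demand ratios 1, 2 and 3. The ratio 2, at which mean supply equals demand, gives the longest solution times.

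The present work asks what these yield fluctuations cost at that critical ratio, and how much of the cost discarding recovers. We answer asymptotically, for constant demand and returns, no lost sales and free initial stocks, under assumptions (A1)–(A3) of Sect. 3. Our contributions are threefold.

First, we obtain the optimal cost up to a factor $1+o(1)$, both with and without discarding. The ratio between the two costs tends to $1.864\ldots$ Second, we give plans that attain these costs. Without discarding, the plan only looks at the yields of the current period, so advance knowledge of the yields has no first-order value. Third, we show that the $(\ell,k,U)$ relaxation misses the leading term entirely.

Section 2 reviews related works, and Sect. 3 gives the model and the main result. The lower bound is proved in Sect. 4 and the matching plans are built in Sect. 5. Section 6 deals with the $(\ell,k,U)$ inequalities, and Sect. 7 concludes.

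## 2 Related Works

The system was introduced in a stochastic setting in [14], where the $(k,U)$ inequalities of Loparic et al. [11] were applied echelon by echelon. The $(\ell,k,U)$ inequalities of [13] add the limit imposed by the returns. Both works assess their formulations by computation.

Silver [15] corrected the economic order quantity for the random yield of a single item, and Yano and Lee [19] review the subsequent literature. For jointly produced items, Bitran and Leong [4] give deterministic approximations under random yields, and Inderfurth and Langella [8] give heuristics for disassembly. Lot-sizing with deterministic co-production is studied in [1, 12]. We know of no formula for the optimal cost when the number of jointly produced parts grows.

Keeping many stocks close together is a form of vector balancing; see [2] for a survey. Counting arguments give sharp thresholds for balancing the final sum of random vectors [10, 17]. Bansal and Spencer [3] obtain square-root bounds for online balancing of random vectors, and Fiedler et al. [6] describe a sharp limit of online balancing through a mean-field control problem. These works assign signs to given vectors. In our problem the dates, sizes and number of runs are all decisions, and stock is charged along the whole path. The probabilistic analysis of integrality gaps goes back at least to Dyer and Frieze [5].

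We borrow three further ideas. Kac [9] linked the area of Brownian motion to the Airy function. Reweighting a random walk by a ground state is the standard solution of control problems with an entropy cost [16]. Rejection sampling can simulate a reweighted law from about $e^{D}$ samples, where $D$ is the relative entropy [7]. The estimates that we need are proved below.

We note that none of these works gives the cost of our problem. The main additional difficulty is a sharp lower bound that covers irregular lots and plans that know all yields in advance.

## 3 Problem Description and Modeling

### 3.1 Production System

Process $0$ disassembles used products, process $i\in\{1,\dots,I\}$ refurbishes part $i$, and process $I+1$ reassembles. Each part is measured in the amount needed for one product. In each period $t=1,\dots,T$, two used products are returned and one finished product must be delivered.

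We use the echelon stock formulation of [13]. The variable $S_0^t$ is the stock of used products. The variables $E_i^t$, $E_{I+i}^t$ and $E_{2I+1}^t$ are the echelon stocks of recoverable parts, serviceable parts and finished products. The variables $X$, $Y$ and $Q$ stand for production, setups and discarding. For all parts $i$, processes $p$ and periods $t$:

$$S_0^t=S_0^{t-1}+2-X_0^t-Q_0^t,\qquad E_i^t=E_i^{t-1}+\pi_i^tX_0^t-1-Q_i^t, \tag{1}$$

$$E_{I+i}^t=E_{I+i}^{t-1}+X_i^t-1,\qquad E_{2I+1}^t=E_{2I+1}^{t-1}+X_{I+1}^t-1, \tag{2}$$

$$S_0^t\ge0,\qquad E_i^t\ge E_{I+i}^t\ge E_{2I+1}^t\ge0, \tag{3}$$

$$0\le X_p^t\le MY_p^t,\qquad Y_p^t\in\{0,1\},\qquad Q_0^t,\,Q_i^t\ge0. \tag{4}$$

Here $M\ge T$ is a large constant. The initial stocks are chosen freely subject to (3), which removes start-up effects. No sale may be lost, which corresponds to an infinite lost-sales penalty.

Costs are time-invariant. Process $p$ has setup cost $f_p$, and we write $f=f_0$. Physical stocks have unit holding costs $h_0$, $h_i$, $h_{I+i}$ and $h_{2I+1}$. Disassembly has unit cost $g$, and discarding has unit costs $q_0,\dots,q_I$. We write OPT for the minimum total cost when all yields are known in advance, and we consider two regimes:

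- **Regime N:** discarding is forbidden, that is, $Q=0$.
- **Regime D:** discarding is allowed.

### 3.2 Random Instances

Fix a constant $C\ge1$. All limits are taken as $I\to\infty$, under the following assumptions.

**(A1)** The yields $\pi_i^t$ are independent and uniform on $[0.4,0.6]$.

**(A2)** All costs are nonnegative. The part holding costs satisfy $\sum_{i=1}^Ih_i=1$ and $0<h_i\le C/I$. Moreover,
$$\tfrac12\le h_0\le C,\quad h_{I+i}\ge h_i,\quad 1\le h_{2I+1}\le C,\quad \sum_{p\ge1}f_p\le Cf,\quad g+\sum_{i=0}^Iq_i\le C.$$

**(A3)** We have $\ln f=o(I)$ and $I^2\sqrt f\le T\le f^{1/2+o(1)}$. In particular, $\ln I=o(\ln f)$.

The bound $h_0\ge1/2$ means that a used product costs at least as much to hold as the parts expected from it.

Among the three ratios tested in [13], only the ratio 2 is delicate. With one return per period, at least 40% of the demand is lost in the long run. With three, the worst possible yield suffices, and in Regime D regular lots cost $O(\sqrt f)$ per period.

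We write $2\pi_i^t=1+\nu\xi_i^t$ with $\nu=1/\sqrt{75}$. Then $\xi_i^t$ is uniform on $[-\sqrt3,\sqrt3]$, has variance 1, and satisfies $|\nu\xi_i^t|\le0.2$. We also define the effective number of parts
$$I_h=\Big(\sum_{i=1}^Ih_i^{2/3}\Big)^3\in[I/C,\,I].$$
It equals $I$ when the $h_i$ are equal.

### 3.3 Main Result

Let Ai be the Airy function.

- In Regime N, let $\Omega=[0,\infty)$ and let $-a=-2.3381\ldots$ be the largest zero of Ai.
- In Regime D, let $\Omega=\mathbb R$ and let $-a=-1.0187\ldots$ be the largest zero of $\mathrm{Ai}'$.

In both regimes, put $\kappa=2(a/3)^{3/2}$.

**Theorem 1.** *Assume (A1)–(A3). In each regime, $\mathrm{OPT}/(\Gamma T)$ tends to 1 in probability, where*
$$\Gamma=2\sqrt{\nu\kappa f}\,\Big(\frac{I_h}{\ln f}\Big)^{1/4}.$$
*In Regime N, a randomized rule that observes each period's yields just before deciding, and knows no later yield, is feasible and costs $(1+o(1))\Gamma T$ with probability $1-o(1)$.*

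The constant $2\sqrt{\nu\kappa}$ is $0.797\ldots$ in Regime N and $0.427\ldots$ in Regime D. The ratio of the two optimal costs tends to $(2.3381\ldots/1.0187\ldots)^{3/4}=1.864\ldots$

The theorem also gives information for polynomial setup costs. For each $\varepsilon>0$ there is a $\gamma$ such that the relative error is at most $\varepsilon$, with probability at least $1-\varepsilon$, whenever $I\ge2$, $I^\gamma\le f\le e^{I/\gamma}$ and $T=\lceil I^2\sqrt f\,\rceil$. Otherwise, counterexamples with $\gamma\to\infty$ would contradict the theorem.

We use the classical ground state of a linear potential [18]. Below, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. For $b>0$ and every $\psi\in H^1(\mathbb R)$ that vanishes outside $\Omega$,
$$\|\psi'\|^2+b\int|z|\,\psi(z)^2\,dz\ \ge\ a\,b^{2/3}\|\psi\|^2. \tag{5}$$
For $b=1$, equality holds for $\psi_*(z)=\mathrm{Ai}(|z|-a)\mathbf 1_\Omega(z)$. The function $\psi_*$ is nonnegative, unimodal and Lipschitz, and it decays faster than exponentially together with its derivative. Optimality under dilation shows that the two terms on the left are then in the ratio $1:2$. Hence every dilation $\psi$ of $\psi_*$, normalized so that $\|\psi\|=1$, satisfies
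$$\|\psi'\|\int|z|\,\psi^2=\kappa. \tag{6}$$

Both proofs use the quantities
$$w=\sqrt{\frac{I_h}{\ln f}},\qquad w_i=\Big(\frac{w}{h_i\ln f}\Big)^{1/3},\qquad \tau=\sqrt{\frac{f}{\nu\kappa w}},\qquad n=\frac T\tau .$$
Our plans will disassemble once every $\tau$ periods and hold about $\nu\kappa w_i\tau$ units of part $i$. Direct computation gives
$$\Gamma=\frac{2f}\tau=2\nu\kappa w\tau,\qquad \sum_iw_i^{-2}=\ln f,\qquad \sum_ih_iw_i=w, \tag{7}$$
as well as $w_i^3\ge w^3/C$ and $h_iw_i\le Cw/I$. By (A3), for large $I$,
$$w\to\infty,\quad w\le\sqrt I,\quad I^2\le n\le f^{o(1)},\quad \tau=f^{1/2-o(1)},\quad \tau\le\sqrt f=o(\Gamma).$$

## 4 Lower Bound

For fixed run dates and lot sizes, the part stocks are driven by independent random walks. We bound the probability that they are all cheap to hold, and then count the possible schedules.

### 4.1 The Effect of One Run

Let $\rho$ be the uniform density on $[-\sqrt3,\sqrt3]$. For $\beta\ge0$, define an operator on $L^2(\mathbb R)$ by
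$$A_\beta u=\rho*\big(\mathbf 1_\Omega\, e^{-\beta|z|}u\big).$$
Clearly $\|A_\beta\|\le1$.

**Proposition 1.** *For $\beta>0$,*
$$\|A_\beta\|^2\le\frac{1+2\sqrt3\,\beta}{1+a(2\beta)^{2/3}}.$$
*In particular, $-\ln\|A_\beta\|\ge(1-o(1))\frac a2(2\beta)^{2/3}$ as $\beta\to0$.*

*Proof.* Put $v=\mathbf 1_\Omega e^{-\beta|z|}u$ and $\psi=\rho*v$. Since $e^{2\beta|z|}\ge1+2\beta|z|$,
$$\|u\|^2\ge\|v\|^2+2\beta\int|z|v^2 .$$

Next, $1/\sin^2y\ge1/y^2+1/3$ whenever $\sin y\ne0$. For $|y|>\pi$, the right-hand side is below 1. For $|y|<\pi$, the difference $1/\sin^2y-1/y^2=\sum_{m\ne0}(y-m\pi)^{-2}$ is even and convex, with value $1/3$ at $0$.

The Fourier transform of $\rho$ is $\hat\rho(k)=\sin(\sqrt3k)/(\sqrt3k)$, so this inequality says that $(1+k^2)\hat\rho(k)^2\le1$. By Plancherel's identity,
$$\|v\|^2\ge\|\psi\|^2+\|\psi'\|^2 .$$

Finally, $\psi^2\le\rho*v^2$ by Jensen's inequality. In Regime D, this gives $\int|z|\psi^2\le\int(|z|+\sqrt3)v^2$. In Regime N, $\psi$ vanishes below $-\sqrt3$ and $\int(z+\sqrt3)\psi^2\le\int(z+\sqrt3)v^2$. We apply (5) to $\psi$ in the first case and to its translate by $\sqrt3$ in the second. In both cases,
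$$\|\psi'\|^2+2\beta\int|z|v^2\ \ge\ a(2\beta)^{2/3}\|\psi\|^2-2\sqrt3\,\beta\|v\|^2 .$$
Adding the three displayed inequalities and using $\|v\|\le\|u\|$ proves the claim. □

### 4.2 From Plans to Schedules

A *schedule* consists of $K\ge1$ periods $t_1<\dots<t_K$ and lots $y_1,\dots,y_K\ge0$. The lots are integer multiples of $\tau/n$ and have sum at most $2T$. A lot is *moderate* if $y_j\le w^{5/4}\tau$, and $\sum'$ denotes a sum over the moderate lots.

Given a schedule, a sequence $\gamma_1,\dots,\gamma_{K+1}\ge0$ is *admissible* for part $i$ if, for all $j\le K$,
$$\gamma_j\ge y_j,\qquad \gamma_{j+1}\le\gamma_j+\nu y_j\xi_i^{t_j}, \tag{8}$$
with equality in the second condition in Regime N. Let $\Phi_i$ be the minimum of $\sum_jy_j\gamma_j$ over admissible sequences. For a fixed schedule, the $\Phi_i$ are independent.

**Proposition 2.** *With probability $1-o(1)$, the following holds for every plan of cost at most $\Gamma T$. If $\mathcal H$ is its holding cost, there is a schedule whose periods are disassembly periods of the plan and which satisfies*
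$$K\le2n,\qquad {\sum}'y_j\ge(1-o(1))T,\qquad \sum_ih_i\Phi_i\le\mathcal H+o(\Gamma T).$$

*Proof.* Put $\eta=w^{-1/2}$. By Hoeffding's inequality,
$$\Pr\Big(\sum_ih_i\xi_i^t>\eta\Big)\le e^{-\eta^2I/(6C)}\le f^{-w/(6C)}.$$
We may therefore assume that $\sum_ih_i\xi_i^t\le\eta$ for every $t$.

We count used products in pairs, so that one unit arrives per period. Put $x^t=X_0^t/2$, and define the total content of part $i$ and its weighted mean by
$$G_i^t=S_0^t/2+E_i^t,\qquad \bar G^t=\sum_ih_iG_i^t .$$
By (A2) we have $\mathcal H\ge\sum_{t\ge1}\bar G^t$, and by (1),
$$G_i^t=G_i^{t-1}+\nu x^t\xi_i^t-Q_0^t/2-Q_i^t. \tag{9}$$

Choose $t_0\in\{1,\dots,\lceil T/w\rceil\}$ with $\bar G^{t_0}\le w\Gamma$. Since $w^3=o(n)$, we have $w\Gamma=o(T)$ and $(w\Gamma)^2=o(\Gamma T)$. Let $t_1<\dots<t_K$ be the disassembly periods after $t_0$, and put $x_j=x^{t_j}$. The setup costs give $K\le\Gamma T/f=2n$. The demand and the returns give
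$$T-t_0\le\bar G^{t_0}+(1+\eta)\sum_jx_j,\qquad \sum_jx_j\le\bar G^{t_0}+T .$$
Thus $(1-o(1))T\le\sum_jx_j\le2T$.

Set $G_{ij}=G_i^{t_j-1}+1$ for $j\le K$, $G_{i,K+1}=G_i^T+1$, and $\bar G_j=\sum_ih_iG_{ij}$. We have $x_j\le S_0^{t_j-1}/2+1\le G_{ij}$. Together with (9), this shows that $(G_{ij})_j$ satisfies (8) with $x_j$ in place of $y_j$.

We now weight the stocks by lot sizes instead of by time. Let used products leave their stock in first-in first-out order, and consider a unit disassembled in run $j$. Put $s=t_0$ if it was in stock at the end of period $t_0$. Otherwise let $s+1$ be its arrival period.

Everything disassembled in periods $s+1,\dots,t_j-1$ was ahead of this unit in the queue. That quantity is therefore at most $S_0^s/2+1\le\bar G^s+1$. By (9),
$$\bar G_j\le(1+\eta)(\bar G^s+1).$$
Each value of $s$ is assigned to at most one unit of returns, except that $t_0$ may receive $\bar G^{t_0}$ further units. Integrating over the disassembled units gives
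$$\sum_jx_j\bar G_j\le(1+\eta)\big(\mathcal H+T+w\Gamma(w\Gamma+1)\big)=\mathcal H+o(\Gamma T). \tag{10}$$

Since $\bar G_j\ge x_j$, it follows that $\sum_jx_j^2\le2\Gamma T$. The lots above $w^{5/4}\tau$ thus have total size at most $2\Gamma T/(w^{5/4}\tau)=o(T)$.

Round each $x_j$ down to a multiple $y_j$ of $\tau/n$. The total rounding error is at most $2\tau$, so $\sum'y_j\ge(1-o(1))T$. The sequence
$$\gamma_j=G_{ij}+\tau+\nu\sum_{k<j}(y_k-x_k)\xi_i^{t_k}$$
lies between $G_{ij}$ and $G_{ij}+2\tau$, and it is admissible for part $i$. Hence $\sum_ih_i\Phi_i\le\sum_jx_j\bar G_j+4T\tau$, and (10) completes the proof. □

### 4.3 Counting the Schedules

**Proposition 3.** *For a fixed schedule, a part $i$ and any $b>0$,*
$$\mathbb E\,e^{-b\Phi_i}\le2n\,e^{2bT\tau}\prod_{j=1}^K\big\|A_{b\nu y_j^2}\big\| .$$

*Proof.* Write $\zeta_j=\nu y_j\xi_i^{t_j}$. These variables are independent and symmetric, with $|\zeta_j|\le0.2y_j$ and $\sum_j|\zeta_j|\le0.4T$. We consider the two regimes separately.

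*Regime N.* Put $W_j=\sum_{k<j}\zeta_k$ and $z^*=\max_{j\le K}(-W_j)\in[0,0.4T]$. Every admissible sequence has $\gamma_j=\gamma_1+W_j$ with $\gamma_1\ge z^*$. For $z\in[z^*,z^*+\tau]$, we therefore have $z+W_j\ge0$ for all $j\le K$, and
$$\sum_jy_j(z+W_j)\le\Phi_i+2T\tau.$$

*Regime D.* For $z\in[0,\tau]$, define backwards $R_{K+1}=z$ and $R_j=|R_{j+1}-\zeta_j|$. We claim that $R_j\le\gamma_j+\tau$ for every admissible sequence. This holds for $j=K+1$. If it holds for $j+1$, then (8) gives
$$R_{j+1}-\zeta_j\le\gamma_j+\tau,\qquad \zeta_j-R_{j+1}\le0.2y_j\le\gamma_j .$$
The claim follows, and so $\sum_jy_jR_j\le\Phi_i+2T\tau$. By symmetry of the steps, $(R_j)_{j\le K}$ has the same joint law as $(|z+W_j|)_{j\le K}$, where now $W_j=\sum_{k\ge j}\zeta_k$.

In both regimes we obtain
$$\mathbb E\,e^{-b\Phi_i}\le\frac{e^{2bT\tau}}\tau\int_0^T\mathbb E\prod_{j=1}^K\mathbf 1_\Omega(z+W_j)\,e^{-by_j|z+W_j|}\,dz .$$
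The integral is the total mass of a function obtained from $\mathbf 1_{[0,T]}$ by applying one operator per run. In Regime N, the operator of run $j$ multiplies by $\mathbf 1_\Omega e^{-by_j|z|}$ and then convolves with the law of $\zeta_j$. In Regime D, the adjoints of these operators are applied in reverse order.

Rescaling $z$ by $\nu y_j$ shows that the operator of run $j$ has norm $\|A_{b\nu y_j^2}\|$. If $y_j=0$, both norms equal 1. The final function is supported in an interval of length at most $2T$. By the Cauchy–Schwarz inequality, its mass is at most $\sqrt{2T}\sqrt T\le2T$ times the product of the norms. □

**Proposition 4.** *With probability $1-o(1)$, $\mathrm{OPT}\ge(1-o(1))\Gamma T$.*

*Proof.* Put $\theta=(\ln f)/f$ and apply Proposition 3 to part $i$ with $b=\theta h_i$. The resulting parameters are
$$\beta_{ij}=\theta h_i\nu y_j^2=\frac{(y_j/\tau)^2}{\kappa w_i^3}.$$
For moderate lots, they are $O(w^{-1/2})$. Since $\frac a2(2/\kappa)^{2/3}=\frac32$, Proposition 1 and (7) give, for every moderate lot,
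$$-\sum_i\ln\|A_{\beta_{ij}}\|\ge(1-o(1))\,\tfrac32\,(y_j/\tau)^{4/3}\ln f .$$
For the other lots we use $\|A_\beta\|\le1$.

There are at most $N^K$ schedules with $K$ runs, where $N=T(2n^2+1)$. For each of them, Markov's inequality shows that $\exp(-\theta\sum_ih_i\Phi_i)$ exceeds $(IN)^K$ times its expectation with probability at most $(IN)^{-K}$. The total failure probability is at most $\sum_{K\ge1}I^{-K}=o(1)$.

We have $\ln(IN)=(\frac12+o(1))\ln f$. Using the independence of the $\Phi_i$, taking logarithms and dividing by $\theta$, we get simultaneously for all schedules
$$\sum_ih_i\Phi_i\ge(1-o(1))\frac{3f}2{\sum}'\Big(\frac{y_j}\tau\Big)^{4/3}-\Big(\frac12+o(1)\Big)fK-2T\tau-\frac{fI\ln(2n)}{\ln f}.$$
The last two terms are $o(\Gamma T)$, because $\tau=o(\Gamma)$, $\Gamma T=2fn$, $I\le n$ and $\ln n=o(\ln f)$.

Now take any plan of cost at most $\Gamma T$, with the schedule given by Proposition 2. Its cost is at least
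$$fK+\mathcal H\ \ge\ (1-o(1))\frac f2{\sum}'\Big(3\Big(\frac{y_j}\tau\Big)^{4/3}+1\Big)-o(\Gamma T).$$
By the arithmetic-geometric mean inequality, $3y^{4/3}+1\ge4y$ for $y\ge0$. The cost is therefore at least $(1-o(1))\,2fT/\tau=(1-o(1))\Gamma T$. □

## 5 Matching Production Plans

We make one run in each cycle of $\tau$ periods. The only control is the choice of the period within the cycle. This choice is enough to give every part a small drift that confines its stock.

### 5.1 A Target Process for One Part

Fix $s\in(0,1/4)$. Let $\psi$ be the dilation of $\psi_*$ normalized by $\|\psi\|=1$ and $\|\psi'\|^2=1-3s$. By (6),
$$\int|z|\psi^2=\kappa/\sqrt{1-3s}.$$

For a scale $W$, put $\varphi(z)=\psi(z/W)$, $\bar\varphi=\rho*\varphi$ and
$$L(z,\xi)=\varphi(z+\xi)/\bar\varphi(z).$$
The *target chain* lives on $\{\varphi>0\}\subseteq\Omega$. It moves from $z$ to $z+\xi$, where $\xi$ has density $L(z,\xi)\rho(\xi)$. Since $\rho$ is even, this chain is reversible, with stationary density proportional to $\varphi\bar\varphi$.

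**Proposition 5.** *Let $Z$ be stationary and let $\xi$ be the next step of the target chain. As $W\to\infty$,*
$$\mathbb E|Z|=(1+o(1))\frac{\kappa W}{\sqrt{1-3s}},\qquad \mathbb EZ^2=O(W^2),$$
$$\mathbb E\,L(Z,\xi)^s=1+(1+o(1))\frac{s(1+s)(1-3s)}{2W^2}.$$

*Proof.* Substitute $z=Wy$. The function $(\varphi\bar\varphi)(Wy)$ tends to $\psi(y)^2$ and is dominated by a rapidly decreasing function. This gives $\int\varphi\bar\varphi=(1+o(1))W$ and the first two statements.

For the third, put $F(L)=L^{1+s}-1-(1+s)(L-1)$. Write $\mathbb E_\rho$ for expectation with $\xi$ drawn from $\rho$. Since $\mathbb E_\rho L=1$,
$$W^2\big(\mathbb E\,L^s-1\big)=(1+o(1))\int W^2\,(\varphi\bar\varphi)(Wy)\;\mathbb E_\rho F\big(L(Wy,\xi)\big)\,dy ,$$
where the integral is over $\{\psi>0\}$. For fixed $y$, we have $W(L-1)\to\xi\,\psi'(y)/\psi(y)$ uniformly in $\xi$. The integrand thus tends to $\frac12s(1+s)\psi'(y)^2$.

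It remains to dominate the integrand. Convexity gives $F\ge0$, and $L^s\le1+s(L-1)$ gives $F(L)\le(L-1)^2$.

We also have $\varphi\le2\bar\varphi$ for large $W$. Indeed, if $z$ is at distance at least $\sqrt3$ from the mode, unimodality gives $\varphi(z+\xi)\ge\varphi(z)$ for half of the steps $\xi$. Otherwise, $\varphi(z+\xi)\ge\frac12\max\varphi$ for all steps.

The integrand is therefore at most
$$2W^2\,\mathrm{Var}_\rho\,\varphi(Wy+\xi)\le2\sup_{|y'-y|\le1}\psi'(y')^2 ,$$
which is integrable. Dominated convergence concludes the proof. □

### 5.2 Choosing the Disassembly Periods

Round $\tau$ up to an integer and divide the horizon into $\lceil T/\tau\rceil$ cycles. If necessary, complete the last cycle with independent dummy yields and truncate the plan at $T$. These changes do not affect the estimates, and we write $n$ for the number of cycles.

Give part $i$ the target chain of scale $w_i$, with likelihood ratio $L_i$. For a state $z\in\mathbb R^I$ and a step $\xi\in\mathbb R^I$, put
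$$\Lambda_z(\xi)=\prod_iL_i(z_i,\xi_i),\qquad \Lambda_0=f^{(1-s)/2}.$$

The *selection rule* starts from independent stationary states $Z_{i,0}$. In a cycle that starts in state $z$, it scans the periods in order and accepts period $t$ with probability $\min\{\Lambda_z(\xi^t)/\Lambda_0,1\}$. At the first acceptance, the state becomes $z+\xi^t$ and the rule waits for the next cycle. The rule fails if some cycle has no acceptance.

**Proposition 6.** *With probability $1-o(1)$, the rule does not fail and its states satisfy*
$$\frac1n\sum_{c=0}^{n}\sum_ih_i|Z_{i,c}|\le(1+o(1))\frac{\kappa w}{\sqrt{1-3s}} .$$

*Proof.* Consider first $I$ independent stationary target chains. By Proposition 5 and (7), the left-hand side has expectation $(1+o(1))\kappa w/\sqrt{1-3s}$. Its variance is $O(\sum_ih_i^2w_i^2)=O(w^2/I)$. The bound thus holds for these chains by Chebyshev's inequality. We show that the rule can be coupled to follow them exactly, with probability $1-o(1)$.

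Let $e(z)$ be the probability that a target step from $z$ has $\Lambda_z(\xi)>\Lambda_0$. Since $(1+s)(1-3s)<1-2s$, Proposition 5 and (7) give $\mathbb E\,\Lambda_Z(\xi)^s\le f^{s(1-2s)/2}$ in stationarity, for large $I$. By Markov's inequality,
$$\mathbb E\,e(Z)\le f^{s(1-2s)/2}\Lambda_0^{-s}=f^{-s^2/2}.$$

Fix $z$ and put $m=\mathbb E_\rho\min\{\Lambda_z,\Lambda_0\}$, so that $1-e(z)\le m\le1$. Each scanned period is accepted with probability $m/\Lambda_0$. The probability of no acceptance in the cycle is at most
$$e^{-m\tau/\Lambda_0}\le e^{-\tau/(2\Lambda_0)}+2e(z).$$
The accepted vector has density $\min\{\Lambda_z,\Lambda_0\}/m$ with respect to $\rho^{\otimes I}$, while the target step has density $\Lambda_z$. Their total variation distance is at most $1-m\le e(z)$.

Couple the two processes cycle by cycle until they first disagree. The probability of a disagreement is at most
$$n\big(3f^{-s^2/2}+e^{-\tau/(2\Lambda_0)}\big).$$
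This is $o(1)$, because $n=f^{o(1)}$ and $\tau/\Lambda_0=f^{s/2-o(1)}$. □

**Proposition 7.** *With probability $1-o(1)$, $\mathrm{OPT}\le(1+o(1))\Gamma T$. In Regime N, this bound is reached without using future yields.*

*Proof.* Put $B=\lceil\sqrt f\,\rceil$. We refurbish and reassemble $B$ units in periods $1,B+1,2B+1,\dots$, starting with no serviceable or finished stock. Then $0\le E_{I+i}^t=E_{2I+1}^t\le B$.

We start with $S_0^0=2\tau$ and disassemble $2\tau$ used products in the accepted period of each cycle. Then $0\le S_0^t\le4\tau$. We maintain, at the end of each cycle $c=0,\dots,n$,
$$E_i^{c\tau}=\nu\tau|Z_{i,c}|+\tau+B. \tag{11}$$
A cycle consumes $\tau$ units of part $i$, and its run delivers $\tau+\nu\tau\xi_i^t$ units. We consider the two regimes.

*Regime N.* Apply the selection rule forwards in time. Its states are nonnegative and $Z_{i,c}=Z_{i,c-1}+\xi_i^t$, so (11) is maintained without discarding. No future yield is used.

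*Regime D.* Apply the rule to the cycles in reverse order, starting from $Z_{i,n}$. In cycle $c$, present to it the steps $-\mathrm{sgn}(Z_{i,c})\,\xi_i^t$, with $\mathrm{sgn}(0)=1$. Given the later cycles, these steps are again independent with density $\rho$, so Proposition 6 applies. For the accepted period,
$$|Z_{i,c-1}|=\big||Z_{i,c}|-\xi_i^t\big|\ge|Z_{i,c}|-\xi_i^t .$$
In that period we discard $\nu\tau\big(|Z_{i,c-1}|+\xi_i^t-|Z_{i,c}|\big)$ units of part $i$. This amount lies in $[0,0.4\tau]$ and restores (11).

In both regimes, throughout cycle $c$,
$$B\le E_i^t\le\nu\tau|Z_{i,c-1}|+3\tau+B .$$
The plan is therefore feasible.

By Proposition 6, the disassembly setups and the stocks $\nu\tau|Z_{i,c}|$ cost, per period, at most
$$(1+o(1))\Big(\frac f\tau+\frac{\nu\kappa w\tau}{\sqrt{1-3s}}\Big)\le\frac{(1+o(1))\,\Gamma}{\sqrt{1-3s}} .$$
By (A2), all other costs are $O(\sqrt f)=o(\Gamma)$ per period. Letting $s$ tend to 0 slowly enough completes the proof. □

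Propositions 4 and 7 together prove Theorem 1.

## 6 Strength of the $(\ell,k,U)$ Inequalities

Let $0\le\ell\le k<T$, and let $U\subseteq\{k+1,\dots,T\}$ be nonempty with last element $t^*$. Write $\hat\pi_i^{m,t}$ for the largest yield of part $i$ in periods $m,\dots,t$. In our setting, the inequalities of [13] read
$$\hat\pi_i^{\ell,t^*}S_0^\ell+(E_i^\ell-E_e^\ell)+E_e^k+\sum_{k<t\le t^*}\phi_i^tY_p^t\ \ge\ |U|, \tag{12}$$
where $(p,e)\in\{(0,i),(i,I+i),(I+1,2I+1)\}$ and
$$\phi_i^t=\min\Big\{\sum_{\ell<m\le t}2\hat\pi_i^{m,t},\ \big|U\cap[t,T]\big|\Big\}.$$
Let LP be the value of the linear relaxation of (1)–(4) with all inequalities (12) added.

**Proposition 8.** *Assume (A1)–(A3). In both regimes, with probability $1-o(1)$, we have $\mathrm{LP}=O(\sqrt f\,T)$. Consequently $\mathrm{OPT}/\mathrm{LP}\ge c\,(I/\ln f)^{1/4}$, where $c>0$ depends only on $C$.*

*Proof.* In every period set $X_0^t=2$, $X_p^t=1$ for $p\ge1$, and $Y_p^t=1/\sqrt f$ for all $p$. Discard nothing. Start from $S_0^0=0$, $E_i^0=3\sqrt f$ and $E_{I+i}^0=E_{2I+1}^0=2\sqrt f$.

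Only the stocks $E_i^t$ vary. By Hoeffding's inequality, they all stay in $[2\sqrt f,4\sqrt f]$, except with probability at most $2ITe^{-f/(0.08T)}=o(1)$. The point then satisfies the linear relaxation and costs $O(\sqrt f)$ per period.

If $t$ is the $j$-th element of $U$, then $t-\ell\ge j$, so $\phi_i^t\ge0.8\min\{j,|U|-j+1\}$. These coefficients sum to at least $|U|^2/5$. The left-hand side of (12) is therefore at least
$$2\sqrt f+\frac{|U|^2}{5\sqrt f}\ge|U| .$$
The bound on the ratio follows from Theorem 1. □

Exact separation of (12) would thus not close the gap on these instances. The fractional plan averages the yields of all periods at a small setup cost, whereas an integer plan must live with the yields of the few periods it selects.

## 7 Conclusion and Perspectives

We considered a three-echelon remanufacturing system with independent uniform yields, at the returns-demand ratio where mean supply equals demand. Under (A1)–(A3), with free initial stocks and no lost sales, we obtained the optimal cost with its exact leading constant. The two disposal regimes correspond to the two classical boundary conditions of the Airy equation, and discarding saves a fraction $0.46\ldots$ of the cost. The leading term is absent from the $(\ell,k,U)$ bound.

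These results are asymptotic. The formula exceeds the constant-yield cost $2\sqrt f$ only when $I_h/\ln f$ is above about 40 in Regime N and about 480 in Regime D. It is therefore not a numerical prediction for the ten-part instances of [13], whose costs and demands also differ from ours. We ran no computational experiments.

A first research direction is to treat discarding costs large enough to lie between the two regimes, for which we expect a mixed boundary condition. Our plan for Regime D uses future yields, and it remains to determine the best constant when they are unknown. It would also be useful to derive valid inequalities that involve many parts at once and recover part of the missing bound.

## References

1. Ağralı, S.: A dynamic uncapacitated lot-sizing problem with co-production. Optim. Lett. **6**, 1051–1061 (2012)
2. Bansal, N., Nikolov, A.: Discrepancy theory: an algorithmic and geometric perspective. arXiv:2608.00140 (2026)
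3. Bansal, N., Spencer, J.H.: On-line balancing of random inputs. Random Struct. Algorithms **57**(4), 879–891 (2020)
4. Bitran, G.R., Leong, T.-Y.: Deterministic approximations to co-production problems with service constraints and random yields. Manage. Sci. **38**(5), 724–742 (1992)
5. Dyer, M.E., Frieze, A.M.: Probabilistic analysis of the multidimensional knapsack problem. Math. Oper. Res. **14**(1), 162–176 (1989)
6. Fiedler, C., Jackson, J., Lacker, D., Niles-Weed, J.: The mean-field limit of online stochastic vector balancing. Preprint (2026)
7. Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J.: The communication complexity of correlation. IEEE Trans. Inf. Theory **56**(1), 438–449 (2010)
8. Inderfurth, K., Langella, I.M.: Heuristics for solving disassemble-to-order problems with stochastic yields. OR Spectrum **28**, 73–99 (2006)
9. Kac, M.: On the average of a certain Wiener functional and a related limit theorem in calculus of probability. Trans. Am. Math. Soc. **59**, 401–414 (1946)
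10. Karmarkar, N., Karp, R.M., Lueker, G.S., Odlyzko, A.M.: Probabilistic analysis of optimum partitioning. J. Appl. Probab. **23**(3), 626–645 (1986)
11. Loparic, M., Pochet, Y., Wolsey, L.A.: The uncapacitated lot-sizing problem with sales and safety stocks. Math. Program. **89**(3), 487–504 (2001)
12. Pamuk, B., Ağralı, S., Taşkın, Z.C., Kabakulak, B.: A lot-sizing problem in deliberated and controlled co-production systems. IISE Trans. **54**(10), 950–962 (2022)
13. Quezada, F., Gicquel, C., Kedad-Sidhoum, S.: New valid inequalities for a multi-echelon multi-item lot-sizing problem with returns and lost sales. In: ICCL 2021. LNCS, vol. 13004, pp. 192–207. Springer, Cham (2021)
14. Quezada, F., Gicquel, C., Kedad-Sidhoum, S., Vu, D.Q.: A multi-stage stochastic integer programming approach for a multi-echelon lot-sizing problem with returns and lost sales. Comput. Oper. Res. **116**, 104865 (2020)
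15. Silver, E.A.: Establishing the order quantity when the amount received is uncertain. INFOR **14**(1), 32–39 (1976)
16. Todorov, E.: Efficient computation of optimal actions. Proc. Natl. Acad. Sci. USA **106**(28), 11478–11483 (2009)
17. Turner, P., Meka, R., Rigollet, P.: Balancing Gaussian vectors in high dimension. In: Conference on Learning Theory. PMLR, vol. 125 (2020)
18. Vallée, O., Soares, M.: Airy Functions and Applications to Physics. Imperial College Press, London (2004)
19. Yano, C.A., Lee, H.L.: Lot sizing with random yields: a review. Oper. Res. **43**(2), 311–334 (1995)
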